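# LATE EVIDENCE AT HIGH SAMPLING RATES: A TWO-THIRDS MEMORY LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter that accepts late observations must remember more than its current belief. For bounded evidence and a fixed transition matrix, the worst-case deterministic cost was recently shown to saturate at $\Theta(\log^2(1/\epsilon))$ bits. That law hides the sampling rate in its constants, and the average case was left open. We determine the average-case memory of randomized filters up to constant factors, uniformly in sampling rate, delay and accuracy. Let a finite continuous-time Markov chain with positive jump rates be observed in Gaussian noise through $n\ge n_0$ packets per unit time, each up to $D$ time units late. With $m=\epsilon^{-2/3}$ and $y=1+|\log(n/m)|$, the optimal memory is

$$B^\star_\epsilon(n,D)=\begin{cases}\Theta\big(n\min\{D,y\}\,y\big),& n\le m,\\[2pt] \Theta\big(m\,y\big),& n\ge m.\end{cases}$$

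The squared logarithm is the fixed-rate edge of this law. For a fast sensor, correction needs polynomially many bits in $1/\epsilon$, with the same exponent $2/3$ for every such chain and every nonconstant sensor function. The lower bound holds even if the arrival order is uniformly random and known in advance, and only the final belief is requested.

## 1 INTRODUCTION

Sampling a sensor faster costs a chronological filter very little memory, since each packet is folded into the belief and discarded. A filter that must accept late packets is in a different position, because every stored packet may later matter.

Anonymous (2026) posed the problem of the minimum memory for late evidence. They proved that it stops growing with delay after $\Theta(\log(1/\epsilon))$ steps and then equals $\Theta(\log^2(1/\epsilon))$ bits. Their theorem is worst-case and deterministic, and it requires bounded likelihood ratios, which excludes Gaussian noise. They leave average-case memory open.

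Their theorem also fixes the transition matrix. A physical system has a mixing time measured in seconds, so the number of packets in the retained suffix is proportional to the sampling rate. Must all these weak packets be kept? If not, what has to be kept instead?

A heuristic suggests the answer. For a symmetric two-state chain, the log odds obey an equation of the form $dr=dZ-\sinh(r)\,dt$, where $Z$ is the accumulated evidence. If $\sinh r$ were replaced by $r$, packets would add with fixed weights and their order would not matter. With the nonlinearity, early evidence $Z$ and late evidence $Z'$ interact through integrals such as $\int e^{Z}e^{Z'}dt$. Each factor has $k$th Fourier coefficient of order $1/k$. Frequencies above $m$ therefore contribute a randomly signed sum of size $m^{-3/2}$, and accuracy $\epsilon$ should require $m=\epsilon^{-2/3}$ frequencies. We prove this for all algorithms and also find the number of bits needed per frequency.

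> **What this paper establishes**
>
> **Problem.** Gaussian packets, $n$ per unit time, arrive in arbitrary order. We count the persistent bits needed to track the Bayesian belief with root-mean-square total-variation error $\epsilon$.
>
> **Memory law.** For $m=\epsilon^{-2/3}$ and $y=1+|\log(n/m)|$, the optimum has the order of
> $$\mathcal B(n,D,\epsilon)=\begin{cases}n\min\{D,y\}\,y,& n\le m,\\ m\,y,& n\ge m.\end{cases}$$
>
> **Interpretation.** Below the critical rate $m$, memory is *delay-limited* ($nDy$) or *resolution-limited* ($ny^2$). Above it, memory is *accumulation-limited*: the filter needs about $m$ running sums of about $n/m$ packets each, and the delay drops out.
>
> **Tightness.** A tree of counters attains the bound for every order, after every arrival and uniformly in time. The converse holds for random order and a single final output.

## 2 RELATED WORK

Table 1: **Memory under different arrival protocols.**

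| Setting | Arrival order | Guarantee | Bits |
|---|---|---|---|
| Ordinary filtering at rate $n$ | chronological | error $\epsilon$ | $O(\log(n/\epsilon))$ |
| Bounded evidence, fixed rate (Anonymous, 2026) | arbitrary | worst case, deterministic | $\Theta(\min\{D,\log\frac1\epsilon\}\log\frac1\epsilon)$ |
| Gaussian evidence, rate $n$ (here) | arbitrary or random | mean square, randomized | $\Theta(\mathcal B(n,D,\epsilon))$ |

**Delayed and out-of-sequence observations.** The closest work is Anonymous (2026), from which we take the problem, the accounting of persistent bits and the use of a cut belief. Its construction stores each recent packet separately. Its packing converse has constants that depend on the one-step transition. Neither gives the dependence on $n$ found here.

Tracking research provides exact and storage-saving algorithms for late measurements (Bar-Shalom, 2002; Orguner & Gustafsson, 2008; Oreshkin et al., 2011), without lower bounds on bits. Amarilli et al. (2026) study the deterministic space needed to decide regular-language membership exactly when letters arrive out of order.

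**Discretization of filters.** We use Clark's (1978) gauge transformation and Birkhoff's (1957) contraction theorem. Standard schemes based on binned increments converge at first order (Picard, 1984), which corresponds to $\epsilon^{-1}$ bins. Itô–Taylor schemes reach order $3/2$ by adding time integrals (Kloeden & Platen, 1992), and Proposition 1 adapts that idea. Such results concern particular statistics of the observations. Our converse applies to any finite memory, however it is computed.

**Streaming lower bounds.** Braverman, Garg & Woodruff (2020) proved that approximating a sum of $R$ random signs takes $\Omega(\log R)$ bits, with a direct sum for interleaved copies; see also Braverman et al. (2024). Lemma 5 is a Gaussian version of their result and uses their conditional information measure. The new step in our converse is a reduction showing that an accurate nonlinear filter must contain many such sums, although it outputs only one belief.

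## 3 RETRODICTIVE MEMORY AT SAMPLING RATE $n$

Let $X$ be a continuous-time Markov chain on $K\ge2$ states. Its initial law $\pi_0$ is known, and its generator $Q$ has positive off-diagonal entries. Let $h$ be a nonconstant real function of the state. For positive integers $n,D$, put $\Delta=1/n$ and define packets

$$z_k=\Delta\,h(X_{k\Delta})+\sqrt\Delta\,\xi_k,\qquad 1\le k\le nD,$$

where the $\xi_k$ are independent standard Gaussians, independent of $X$. This scaling keeps the signal-to-noise ratio per unit time fixed. If $S$ is the set of packets received, the target $b$ is the law of $X_D$ given $(z_k)_{k\in S}$.

Constants $c,C,n_0,\epsilon_0$ depend only on $(Q,h)$. We assume $n\ge n_0$ and $\epsilon\le\epsilon_0$ throughout. Any fixed physical delay can serve as the time unit after rescaling $(Q,h)$.

**Definition 1 (Average-case stored bits).** A $B$-bit filter has at most $2^B$ states. It updates its state on reading each pair $(k,z_k)$ and decodes a belief $\hat b$. It is $\epsilon$-accurate if

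$$\mathbb E\,\mathrm{TV}(\hat b,b)^2\le\epsilon^2$$

after every prefix of every fixed arrival order. The least such $B$ is $B^\star_\epsilon(n,D)$.

**Accounting.** Only persistent state is charged. Updates and decoding may use public randomness and the *arrival log*, which lists the timestamps received but not their values. These allowances strengthen the lower bound. Proposition 1 removes both from the upper bound at high rates.

**Transfer matrices.** Divide time into unit *epochs*, and index the packets of one epoch by $1,\dots,n$. Put $P=e^{\Delta Q^\top}$, $G=n(P-I)$ and $\mathbf h=\operatorname{diag}(h)$. The off-diagonal entries of $G$ lie in $[c,C]$. Define

$$Z_k=\sum_{j\in S,\,j\le k}z_j,\qquad v_k=\Delta\,|\{j\in S:j\le k\}|,$$

$$E(x,v)=e^{x\mathbf h-v\mathbf h^2/2},\qquad A(x,v)=E(x,v)^{-1}GE(x,v).$$

Write $E_k,A_k$ for the values at $(Z_k,v_k)$. Step $j$ of the unnormalized filter multiplies the belief by $E_jE_{j-1}^{-1}P$. The product of steps $k+1,\dots,l$ is therefore

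$$T_{l,k}=E_l\,Y_{l,k}\,E_k^{-1},\qquad Y_{l,k}=(I+\Delta A_{l-1})\cdots(I+\Delta A_k).\tag{1}$$

Let $\mathbb P_0$ be the reference law under which packets are independent $N(0,\Delta)$, and let $\|\cdot\|_q$ be the $L^q(\mathbb P_0)$ norm. Hilbert's projective metric is $d_H(p,p')=\operatorname{osc}\log(p/p')$. It dominates total variation.

**Lemma 1 (Rate-uniform estimates).** *The following hold uniformly in $n$ and $S$.*

*(a) For every $q<\infty$, the matrices $E_k^{\pm1}$, $T_{l,k}^{\pm1}$ and $Y_{l,k}^{\pm1}$ have $L^q(\mathbb P_0)$ norm at most $C_q$. So do the reciprocals of the column sums of $T_{l,0}$ and of the entries of $T_{n,0}$.*

*(b) A function $f$ of one epoch satisfies $\|f\|_{L^2(\mathbb P)}\le C\|f\|_3$. A function of $L$ consecutive epochs satisfies $\|f\|_{4/3}\le e^{CL}\|f\|_{L^2(\mathbb P)}$. Both bounds hold for every initial law.*

*(c) For some $\lambda>0$ and all packet values, $T_{n,0}$ contracts $d_H$ by the factor $e^{-\lambda}$.*

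## 4 WHEN PACKETS CAN BE MERGED

### 4.1 A constructive upper bound

**Theorem 1 (Counter-tree upper bound).** *For every $D\ge1$, $\;B^\star_\epsilon(n,D)\le C\,\mathcal B(n,D,\epsilon)$.*

*Proof idea.* By (1), the sensitivity of the belief to packet $k$ has $3/2$ derivatives as a function of $k\Delta$. It is therefore within $m^{-3/2}$ of a piecewise-linear function with $m$ pieces. We store the inner products of the packets with a hierarchy of hat functions. A Gaussian Poincaré inequality turns this approximation of the gradient into an approximation of the belief. Dithered rounding lets the finest counters, which are the majority, use $O(y)$ bits each on average. Older epochs receive geometrically smaller budgets. Appendix B gives the proof.

### 4.2 Removing the log and the randomness

**Proposition 1 (Explicit deterministic filter).** *For $n\ge m$, there is an $\epsilon$-accurate deterministic filter that uses no arrival log and has $O(m\log n)$ bits. It changes at most four counters per packet and decodes with $O(m)$ operations on $K\times K$ matrices.*

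By Theorem 2 below, this is optimal up to a constant whenever $n\ge m^{1+\delta}$ for a fixed $\delta>0$. The proof is in Appendix E.

## 5 WHY THE TWO-THIRDS LAW IS UNAVOIDABLE

### 5.1 The matching converse

**Theorem 2 (Random-order converse).** *Suppose the arrival order is uniformly random and is revealed to the filter in advance. Suppose only that the final output satisfies $\mathbb E\,\mathrm{TV}(\hat b,b)^2\le\epsilon^2$, where the expectation includes the order. Then $B\ge c\,\mathcal B(n,D,\epsilon)$.*

*Proof idea.* Stop the filter halfway through the arrivals and divide a short time interval into cells of duration about $H$. In each cell, the difference between two groups of pending packets is a Gaussian variable that raises the path $Z$ inside that cell only. Correlating the final output with these variables measures one local derivative of the belief per cell. The variables are orthogonal, so all cells share a single error budget.

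Curvature of the filter dynamics makes these derivatives stably invertible functions of the packet sums already received. The memory therefore determines the sums with relative error about $\epsilon H^{-3/2}$. Taking $H\asymp1/m$ forces $m$ accumulators. Taking $H=1/n\gg1/m$ forces high precision on individual packets. Appendices C and D give the proof.

**Corollary 1 (Rate–delay–resolution law).** *Uniformly over $n\ge n_0$, $D\ge1$ and $\epsilon\le\epsilon_0$,*

$$B^\star_\epsilon(n,D)=\Theta\big(\mathcal B(n,D,\epsilon)\big).$$

At fixed $n$ this is $\Theta(\min\{D,\log(1/\epsilon)\}\log(1/\epsilon))$. So the order found by Anonymous (2026) survives averaging, randomization and unbounded Gaussian evidence. At $n=\lceil1/\epsilon\rceil$ it is $\Theta(\epsilon^{-2/3}\log(1/\epsilon))$ for every $D\ge1$.

The polynomial cost needs both disorder and nonlinearity. In chronological order, rounding the predicted logits to spacing $c\epsilon/n$ uses $O(\log(n/\epsilon))$ bits. In a scalar linear-Gaussian model, the final posterior mean is a fixed linear combination of the packets, so one counter computes it in any order.

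### 5.2 Beyond a fixed decision time

Now let the stream continue forever. Packet $k$ arrives at a grid time in $[k\Delta,k\Delta+D]$, according to any fixed schedule. Simultaneous packets are read one at a time. The filter has a clock, and the log includes arrival times.

**Theorem 3 (Online law).** *The minimum memory for tracking the law of the current state, with root-mean-square error $\epsilon$ after every arrival of every such schedule, is $\Theta(\mathcal B(n,D,\epsilon))$.*

Appendix F gives the proof.

**Takeaway and scope.** Mixing limits how far back a correctable filter must remember. The roughness of the evidence determines how finely it must remember, and at high rates this second cost dominates. The results assume a known finite chain with positive jump rates, a scalar Gaussian sensor, $n\ge n_0$, and an order independent of the packet values. The error criterion is mean square, and the constants are not uniform in $K$.

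## APPENDIX OVERVIEW

Appendix A proves Lemma 1, and Appendix B proves the upper bound. Appendix C extracts packet sums from an arbitrary filter, and Appendix D converts this into the lower bound. Appendices E and F treat the deterministic and online filters. Logarithms are natural, and $|\cdot|$ is the Euclidean norm on vectors.

## A TRANSFER MATRICES

For a fixed hidden path, let

$$\Lambda=\exp\sum_j\big(h(X_{j\Delta})z_j-\Delta h(X_{j\Delta})^2/2\big),$$

summed over the received packets in an interval of length at most $L$. Then $\mathbb E_0\Lambda^q\le e^{C_qL}$ for every real $q$. By Jensen's inequality, the same bound holds for any mixture of such $\Lambda$ when $q\ge1$ or $q\le0$.

(a) Each column sum of $T_{l,k}$ is such a mixture. Each entry of $T_{n,0}$ is such a mixture times an entry of the positive matrix $e^{Q}$. The diagonal entries of $E_k$ are log-normal with bounded parameters, and so is

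$$\det T_{l,k}=e^{(l-k)\Delta\operatorname{tr}Q}\det(E_lE_k^{-1}).$$

Cramer's rule, (1) and Hölder's inequality give the remaining bounds.

(b) The density $\bar\Lambda=d\mathbb P/d\mathbb P_0$ is also such a mixture. Hölder's inequality gives

$$\mathbb Ef^2\le\|f\|_3^2\,\|\bar\Lambda\|_3,\qquad \mathbb E_0|f|^{4/3}\le(\mathbb Ef^2)^{2/3}(\mathbb E_0\bar\Lambda^{-2})^{1/3}.$$

(c) By Birkhoff's theorem, a positive matrix $P$ contracts $d_H$ by $(1-\sqrt\phi)/(1+\sqrt\phi)$, where $\phi=\min P_{ik}P_{jl}/(P_{il}P_{jk})$. The entries of $P$ lie in $[c\Delta,1]$, so this factor is at most $1-c\Delta$. Positive diagonal matrices are isometries of $d_H$. Multiplying $n$ steps proves the claim. $\square$

## B THE COUNTER TREE

### B.1 Smoothness of the response

Work in one epoch. Suppose $S\subset\{1,\dots,l\}$, and let $F$ be an entry of $T_{l,0}$. Let $N$ be the least power of two with $N\ge n$.

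**Lemma 2.** *There are random variables $\varphi_0,\dots,\varphi_N$ such that $\partial F/\partial z_k=\varphi_k$ for $k\in S$, and*

$$\|\varphi_k\|_4\le C,\qquad\|\varphi_{k-w}-2\varphi_k+\varphi_{k+w}\|_4\le C(w/n)^{3/2}.$$

*Proof.* Regard $F$ as a function of $Z_1,\dots,Z_l$ through (1). For $0\le k<l$, let $\psi_k$ be the corresponding entry of

$$E_l\,Y_{l,k+1}\,\partial_xA(Z_k,v_k)\,Y_{k,0}.$$

Then $\partial F/\partial Z_k=\Delta\psi_k$ for $1\le k<l$. Put $\psi_k=\psi_{l-1}$ for $k\ge l$. Define $\varphi$ by $\varphi_l=\partial F/\partial Z_l$ and $\varphi_k-\varphi_{k+1}=\Delta\psi_k$. The chain rule gives $\partial F/\partial z_k=\varphi_k$ on $S$, and Lemma 1(a) bounds $\|\varphi_k\|_4$.

We have $Y_{k+1,0}-Y_{k,0}=\Delta A_kY_{k,0}$ and $Y_{l,k}-Y_{l,k+1}=\Delta Y_{l,k+1}A_k$. Both $Y$ factors in $\psi_k$ are therefore Lipschitz in $k\Delta$ in every $L^q$. The middle factor is $\frac12$-Hölder in every $L^q$, because $Z$ has Gaussian increments. Hence $\|\psi_j-\psi_{j+w}\|_4\le C(w/n)^{1/2}$. The second difference equals $\Delta\sum_{j=k-w}^{k-1}(\psi_j-\psi_{j+w})$, which proves the last bound. $\square$

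### B.2 Decoding from noisy linear statistics

**Lemma 3.** *Let $z\sim N(0,\Delta I)$ and $c_I=\langle f_I,z\rangle+\eta_I$, where the $\eta_I$ are independent of each other and of $z$, and $|\eta_I|\le r_I$. Let $F$ be smooth, with $F$ and $\nabla F$ of at most exponential growth. If $\nabla F=\rho+\sum_I\theta_If_I$ pointwise, then*

$$\|F-\mathbb E_0[F\mid c]\|_4^2\le C\Big(\Delta\sum_k\|\rho_k\|_4^2+\sum_Ir_I^2\|\theta_I\|_4^2\Big).$$

*Proof.* Add an independent $N(0,2r_I^2)$ variable to each $c_I$, obtaining $\tilde c$. The density $g$ of the total noise satisfies

$$-(\log g)''=\frac1{2r_I^2}-\frac{\operatorname{Var}(\eta_I\mid\text{total noise})}{4r_I^4}\ge\frac1{4r_I^2}.$$

This is a standard computation; see Bardet et al. (2018). The negative log density of $z$ given $\tilde c$ therefore has Hessian at least

$$W=\Delta^{-1}I+\sum_I\frac{f_If_I^\top}{4r_I^2}.$$

For such a law, the Brascamp–Lieb (1976) inequality gives $\operatorname{Var}u\le\mathbb E[\nabla u^\top W^{-1}\nabla u]$.

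Put $\Gamma=\nabla F^\top W^{-1}\nabla F$ and $u=F-\mathbb E_0[F\mid\tilde c]$. Apply the inequality to $u$ and $u^2$, conditionally on $\tilde c$:

$$\mathbb Eu^4\le4\,\mathbb E[u^2\Gamma]+(\mathbb E\Gamma)^2.$$

Cauchy–Schwarz then gives $\mathbb Eu^4\le18\,\mathbb E\Gamma^2$. It also gives $\Gamma\le\Delta|\rho|^2+4\sum_Ir_I^2\theta_I^2$.

Finally, $\mathbb E_0[F\mid c]=\mathbb E_0[F\mid c,\tilde c]$, and a conditional expectation is within a factor two of the best $L^4$ approximation. Thus $\|F-\mathbb E_0[F\mid c]\|_4\le2\|u\|_4$. Minkowski's inequality finishes the proof. $\square$

### B.3 One epoch

Fix a budget $\mu\ge1$. We construct a register with error $O(\mu^{-3/2})$ and $O(\Phi(\mu))$ bits, where

$$\Phi(\mu)=\min\{n,\mu\}\big(1+|\log(n/\mu)|\big).$$

**Counters.** Let $2^J$ be the least power of two that is at least $\min\{n,\mu\}$, and put $N_j=N2^{-j}$. For each level $j<J$ and each dyadic interval $I\subset[0,N]$ of length $N_j$, let $f_I$ be the hat function of height one on $I$. Add the two functions $k/N$ and $1-k/N$ to level $0$. Set

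$$r_j=\mu^{-3/2}\,4^j\,2^{-J},\qquad g_j=r_j/N_j.$$

Keep one integer counter per function. When packet $k$ arrives and $f_I(k)\ne0$, add to counter $I$ the integer nearest to $f_I(k)z_k/g_j+U_{I,k}$. Here $j$ is the level of $I$, and the public dithers $U_{I,k}$ are independent and uniform on $[-\frac12,\frac12]$.

Each rounding error is uniform on $[-\frac12,\frac12]$ whatever the input (Schuchman, 1964). At most $N_j$ packets affect a counter of level $j$. After subtracting the dithers, the decoder therefore holds statistics of the form in Lemma 3, with $r_I=r_j$.

**Error.** Expand $\varphi$ in the complete hat basis on $\{0,\dots,N\}$. Each hat coefficient is $-\frac12$ times a second difference, so Lemma 2 gives $\|\theta_I\|_4\le C2^{-3j/2}$ at level $j$.

Let $\rho$ be the contribution of the omitted hats. It vanishes if $\mu\ge n$. Otherwise $\|\rho_k\|_4\le C2^{-3J/2}\le C\mu^{-3/2}$. Also $\sum_{j\le J}2^jr_j^22^{-3j}\le C\mu^{-3}$. Lemma 3 therefore gives $L^4$ error $C\mu^{-3/2}$.

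**Size.** Put $t=2+\mu/n$. Chernoff's bound shows that $\sum_{k\le n}|z_k|\le t\sqrt n$ outside an event of $\mathbb P_0$-probability $e^{-\mu}$. When this holds, the absolute values of the level-$j$ counters sum at all times to at most

$$3\big(t\sqrt n/g_j+n\big)\le C\,2^jN_j^4\,t^{5/2}.$$

Here we used $n^{-1/2}/g_j\le N_j^3(\mu/n)^{3/2}$. If this cap is ever exceeded, the register enters a single overflow state.

There are at most $(C(1+R))^d$ vectors in $\mathbb Z^d$ with $\ell^1$ norm at most $dR$. The register therefore needs at most

$$C\sum_{j\le J}2^j(1+\log N_j+\log t)\le C\,\Phi(\mu)$$

bits.

**Decoder.** Let $\hat T_{l,0}$ be the $\mathbb P_0$-conditional expectation of $T_{l,0}$ given the register and the dithers, for the logged order. Compare it with the estimator of Lemma 3, set to zero on overflow. Overflow adds at most $\|F\|_8e^{-\mu/8}$ to the error of that estimator, so

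$$\|\hat T_{l,0}-T_{l,0}\|_4\le C\mu^{-3/2}.\tag{2}$$

By Jensen's inequality, the entries of $\hat T_{n,0}$ inherit the positive and negative moment bounds of Lemma 1(a). Combine $|\log x-\log x'|\le|x-x'|(1/x+1/x')$ with Hölder's inequality and Lemma 1(b). This gives

$$\Big\|\max_{i,i'}\big|\log\hat T_{n,0}(i,i')-\log T_{n,0}(i,i')\big|\Big\|_{L^2(\mathbb P)}\le C\mu^{-3/2}.\tag{3}$$

For $\mu<1$, the estimate $\hat T_{n,0}=P^n$ satisfies (3) with no memory.

### B.4 Proof of Theorem 1

Give the epoch of age $a=0,\dots,D-1$ the budget $\mu_a=C_1me^{-\lambda a/3}$. To decode, apply the estimated matrices to $\pi_0$ and normalize.

Replace true matrices by estimates one at a time, from oldest to newest. Lemma 1(c) and (3) give

$$\|d_H(\hat b,b)\|_{L^2(\mathbb P)}\le C\sum_ae^{-\lambda a}\mu_a^{-3/2}\le CC_1^{-3/2}\epsilon.$$

This is at most $\epsilon$ for large $C_1$.

If $n\ge m$, then $\Phi(\mu_a)\le C\mu_a(y+a)$, and these terms sum to $O(my)$. If $n\le m$, each epoch costs $O(ny)$ bits. Only $O(y)$ epochs have $\mu_a\ge n$, and all the others together cost $O(n)$. The total is $O(n\min\{D,y\}y)$. $\square$

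## C FROM ONE BELIEF TO MANY SUMS

### C.1 Cells in a random order

Consider a filter as in Theorem 2. Generate the order from independent uniform arrival times in $[0,1]$. Call a packet *early* if it arrives before time $1/2$ and *late* otherwise. Let $M$ be the state after all early packets.

Let $\ell<1/2$ be a small constant, chosen below. Fix integers $1\le L\le D$ and $1\le s\le\ell n/32$. Put

$$H=s/n,\qquad p=\lfloor\ell/(32H)\rfloor,\qquad\text{so that}\quad\ell/64\le pH\le\ell/32.$$

Split the arrival interval $[0,1/2)$ into $2s$ equal *rounds*.

In each of the last $L$ epochs, scan the timestamps after $k_0=\lfloor n/2\rfloor$ and form $p$ consecutive *cells*. In each cell, greedily select the following in timestamp order:

1. $s$ early packets from distinct rounds, called *active*;
2. the next $s$ late packets, called *plus* packets;
3. the next $s$ late packets, called *minus* packets.

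The cell ends at its last minus packet.

Each inspected timestamp is selected with conditional probability at least $1/4$. If the scan could continue indefinitely, each cell width $w_i$ would be dominated by a sum of $3s$ geometric variables with parameter $1/4$. Hence $\mathbb Ew_i^2\le252s^2$. With probability at least $3/4$,

$$\sum_{i\le p}w_i^2\le1024\,ps^2.\tag{4}$$

In that case the cells occupy a *block* $(k_0,k_1]$ of at most $32ps\le\ell n$ timestamps, which fits in the epoch. We then call the epoch *usable*.

With probability at least $1/2$, at least half of the $L$ epochs are usable. We can therefore fix the arrival times, the filter's randomness and all older packets so that this holds and the conditional mean-square error is at most $2\epsilon^2$. From now on the last $L$ epochs have law $\mathbb P_0$. By Lemma 1(b),

$$\|\mathrm{TV}(\hat b,b)\|_{4/3}\le e^{CL}\epsilon.\tag{5}$$

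For a usable epoch, let $\mathbf x$ be the vector of its active packets, and define

$$\zeta_i=\sum_{\text{active in cell }i}z_k,\qquad\omega_i=\frac1{\sqrt{2H}}\Big(\sum_{\text{plus in cell }i}z_k-\sum_{\text{minus in cell }i}z_k\Big).$$

Then $\zeta\sim N(0,HI_p)$ and $\omega\sim N(0,I_p)$.

Let $\mathcal N$ be the component of the whole packet vector orthogonal to all active coordinates and all $\omega$ directions. The vectors $\mathbf x$ and $\omega$ of the usable epochs, together with $\mathcal N$, are mutually independent. The state $M$ does not depend on any $\omega$.

Fix one usable epoch. Let $V$ consist of $\mathcal N$, the vectors $\omega$ of the other usable epochs, and the vectors $\mathbf x$ of the later usable epochs. Then $\hat b$ is a function of $(M,V,\omega)$.

Let $\alpha$ and $\beta$ be the chronological filtering beliefs at $k_0$ and $k_1$, computed from all packets up to those timestamps. For $\tau>0$, let $\tilde\alpha$ be $\alpha$ rounded down coordinatewise to multiples of $\tau$. For $\tau=0$, put $\tilde\alpha=\alpha$.

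### C.2 The extraction lemma

**Lemma 4.** *For a sufficiently small constant $\ell$, there is an event $\mathcal E$, determined by $V$, with $\mathbb P_0(\mathcal E)\ge c$ and the following property. Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $(M,V,\tilde\alpha)$. Given $\mathcal E$, with probability at least $0.99$,*

$$|\zeta-\zeta'|\le e^{CL}\epsilon H^{-3/2}+C\sqrt p\,\tau+\tfrac14\sqrt{pH}\;\mathbf 1_{\{s>1\}}.\tag{6}$$

*Proof.* **Step 1: reaching a curved region.** Label the states so that $h_1=\min h$ and $h_2=\max h$. Define

$$\kappa(\alpha)=\sum_iG_{1i}(h_i-h_1)^2\frac{\alpha_i}{\alpha_1}-\sum_iG_{2i}(h_i-h_2)^2\frac{\alpha_i}{\alpha_2}.$$

For a large number $x$, choose $\vartheta\in(0,1/8]$ such that $\vartheta\|A(x',v)\|\le1$ whenever $|x'|\le x+1$ and $0\le v\le1$. Let $f$ be the function on $[0,k_0\Delta]$ that vanishes until the last stretch of length $\vartheta$ and then rises linearly to $x$. Put

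$$\mathcal E_1=\{|Z_k-f(k\Delta)|\le1\text{ for all }k\le k_0\}.$$

Under $\mathbb P_0$, $Z$ is a sampled Brownian motion. The Cameron–Martin formula therefore bounds $\mathbb P_0(\mathcal E_1)$ below by a positive number independent of $n$.

On $\mathcal E_1$, for $n\ge1/\vartheta$, the entries of $Y_{k_0,0}$ lie between two positive constants *independent of $x$*. The upper bound follows from $\Delta\sum_{k<k_0}\|A_k\|\le C$. For the lower bound, every factor $I+\Delta A_k$ is nonnegative with diagonal entries at least $1-C\Delta$, and the first $\lfloor n/4\rfloor$ factors have off-diagonal entries at least $c\Delta$.

By (1), $\alpha_i/\alpha_j$ is thus within a factor independent of $x$ of $e^{x(h_i-h_j)}$, whatever the belief at the start of the epoch. Hence $\kappa(\alpha)\ge ce^{x(h_2-h_1)}-C$. Fix $x$ large. Then on $\mathcal E_1$,

$$\kappa(\alpha)\ge2,\qquad\min_i\alpha_i\ge c.\tag{7}$$

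**Step 2: local monotonicity.** Restart $Z$ and $v$ from zero at $k_0$. Regard $F=\log(\beta_1/\beta_2)$ as a function of $\alpha$ and the path $Z$ on the block. For $k_0<k<k_1$, (1) gives

$$\psi_k:=n\frac{\partial F}{\partial Z_k}=\frac{(R_k\alpha)_1}{(Y_{k_1,k_0}\alpha)_1}-\frac{(R_k\alpha)_2}{(Y_{k_1,k_0}\alpha)_2},\qquad R_k=Y_{k_1,k+1}\,\partial_xA(Z_k,v_k)\,Y_{k,k_0}.$$

Suppose $\min_i\alpha_i\ge c$ and $\max_k|Z_k|\le2\delta\le1$. Every $Y$ factor is then $I+O(\ell)$. Also $\partial_x^2A(0,0)_{ji}=G_{ji}(h_i-h_j)^2$. Differentiating gives

$$\frac{\partial\psi_k}{\partial Z_k}=\kappa(\alpha)+O(\delta+\ell),\qquad\Big|\frac{\partial\psi_k}{\partial Z_j}\Big|\le C\Delta\ \ (j\ne k),\qquad|\nabla_\alpha\psi_k|\le C,$$

with constants independent of $\delta$ and $\ell$.

Fix $\delta$ so that, under (7), the first derivative is at least $1$ for all small $\ell$. Call $(\alpha,Z)$ *admissible* if (7) holds and $\max_k|Z_k|\le2\delta$. For two admissible pairs, integrate along a segment in $Z$ and then along a segment in $\alpha$. This gives

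$$\psi_k-\psi_k'=\kappa_k(Z_k-Z_k')+O\Big(|\alpha-\alpha'|+\Delta\sum_j|Z_j-Z_j'|\Big),\qquad\kappa_k\ge1.\tag{8}$$

For admissible pairs, the coordinates of $\beta$ are also at least some constant $c'>0$.

**Step 3: undoing the suffix.** We have $b\propto T^+\beta$, where $T^+$ is the transfer matrix from $k_1$ to the decision time. This matrix is a function of $V$. By Lemma 1(a), the logarithm of its condition number has mean at most $CL$. So, with a larger $C$, the event $\mathcal E_2$ that the condition number is at most $e^{CL}$ has probability at least $1/2$.

Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. The two events and the block involve disjoint sets of packets. Hence $\mathbb P_0(\mathcal E)\ge c$, and $\mathcal E$ is independent of the block.

Among beliefs with all coordinates at least $c'$, choose $\hat\beta$ whose normalized image under $T^+$ is nearest to $\hat b$. Put $\hat F=\log(\hat\beta_1/\hat\beta_2)$, which is a function of $(M,V,\omega)$. The normalized action of $T^+$ has an inverse that is Lipschitz with constant at most $C$ times the condition number. So on $\mathcal E$, for admissible pairs,

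$$|\hat F-F|\le e^{CL}\,\mathrm{TV}(\hat b,b).\tag{9}$$

**Step 4: probing all cells at once.** Write $Z_k=Z_k^\circ+\sum_i\omega_i\gamma_i(k)$, where $Z^\circ$ is the path with $\omega=0$. Here $\gamma_i(k)$ is $\sqrt{\Delta/(2s)}$ times the number of plus packets minus the number of minus packets of cell $i$ up to timestamp $k$.

The function $\gamma_i$ is supported in cell $i$ after its last active packet, and it vanishes at the end of the cell. It satisfies

$$0\le\gamma_i\le\sqrt H,\qquad\Delta\sum_k\gamma_i(k)\ge H^{3/2}/\sqrt2.$$

Let $\mathcal G=\{\max_k|Z_k^\circ|\le\delta\}$. Since $Z^\circ$ is a conditional expectation of $Z$, the inequalities of Jensen and Doob give $\mathbb P_0(\mathcal G^c)\le4\ell/\delta^2$.

Let $\nu$ be the law of $\omega$ conditioned on $\max_i|\omega_i|\le\delta/\sqrt H$. For small $\ell$, this event has probability at least $1-pH/\delta^2\ge1/2$. Under $\nu$ the coordinates are independent and symmetric, with variance $\sigma^2\in[\frac12,1]$ and fourth moment at most $3$. On $\mathcal E\cap\mathcal G$, the pair $(\alpha,Z)$ is admissible throughout the support of $\nu$.

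Holding all other variables fixed, define

$$\Psi_i=\frac{\mathbb E_\nu[\omega_iF]}{\sigma^2\Delta\sum_k\gamma_i(k)},\qquad\hat\Psi_i=\frac{\mathbb E_\nu[\omega_i\hat F]}{\sigma^2\Delta\sum_k\gamma_i(k)}.$$

The vector $\hat\Psi$ is a function of $(M,V)$.

Integration by parts gives $\mathbb E_\nu[\omega_iF]=\mathbb E_\nu[\chi(\omega_i)\,\partial F/\partial\omega_i]$. Here $\chi(u)=\nu_1(u)^{-1}\int_u^\infty t\,\nu_1(t)\,dt$, where $\nu_1$ is the marginal density. This weight is nonnegative and has mean $\sigma^2$. Moreover $\partial F/\partial\omega_i=\Delta\sum_k\gamma_i(k)\psi_k$. Hence $\Psi_i$ is an average of $\psi_k$ over $\omega$ and $k\in\operatorname{supp}\gamma_i$, under a probability measure that does not depend on the data.

For every unit vector $u$, we have $\mathbb E_\nu\langle u,\omega\rangle^4\le3$. Duality and Hölder's inequality therefore give

$$|\hat\Psi-\Psi|\le CH^{-3/2}\,\|\hat F-F\|_{L^{4/3}(\nu)}.$$

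The density of $\nu$ with respect to the law of $\omega$ is at most $2$. Combining this with (5) and (9),

$$\mathbb E_0\big[|\hat\Psi-\Psi|^{4/3}\mathbf 1_{\mathcal G}\,\big|\,\mathcal E\big]^{3/4}\le e^{CL}\epsilon H^{-3/2}.\tag{10}$$

**Step 5: inversion.** Given $(M,V,\tilde\alpha)$, draw a conditionally independent copy $(\mathbf x',\alpha')$ of $(\mathbf x,\alpha)$. The two copies share $\hat\Psi$ and $\mathcal N$, and $|\alpha-\alpha'|\le C\tau$.

Put $d_i=\sum_{j\le i}(\zeta_j-\zeta_j')$, with $d_0=0$. Let $o_i$ be the maximum, over $1\le t\le s$, of the absolute sum of the active packets after the $t$th one in cell $i$. If $s=1$ then $o_i=0$. In general, Doob's inequality gives $\mathbb E_0o_i^2\le4H$.

For a common value of $\omega$, we have $Z_k-Z'_k=d_i$ on $\operatorname{supp}\gamma_i$. Throughout cell $i$,

$$|Z_k-Z_k'|\le|d_{i-1}|+|d_i|+o_i+o_i'.$$

Suppose $\mathcal E$ holds and both copies satisfy $\mathcal G$. Averaging (8) under the measure from Step 4 gives

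$$|d_i|\le|\Psi_i-\Psi_i'|+C\tau+C\Delta\sum_jw_j\big(|d_{j-1}|+|d_j|+o_j+o_j'\big).$$

By (4), $\sqrt p\,\Delta(\sum_jw_j^2)^{1/2}\le\ell$. Taking Euclidean norms yields

$$|d|\le|\Psi-\Psi'|+C\sqrt p\,\tau+C\ell\big(|d|+|o|+|o'|\big),$$

with $C$ independent of $\ell$. For small $\ell$, absorb the term in $|d|$. Since $|\zeta-\zeta'|\le2|d|$,

$$|\zeta-\zeta'|\le4|\Psi-\hat\Psi|+4|\Psi'-\hat\Psi|+C\sqrt p\,\tau+C\ell\big(|o|+|o'|\big).$$

For each copy, consider three bad events:

- $\mathcal G$ fails;
- $|o|>50\sqrt{pH}$;
- $\mathcal G$ holds and $|\Psi-\hat\Psi|$ exceeds $600$ times the bound in (10).

For small $\ell$, each of these six events has probability at most $1/600$ given $\mathcal E$. Choose $\ell$ so that also $100C\ell\le1/4$. Outside the six events, (6) holds. $\square$

## D COUNTING THE BITS

### D.1 The cost of running sums

The next lemma adapts Braverman, Garg & Woodruff (2020). We include a proof because we need Gaussian inputs and all values of $p$ and $R$.

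**Lemma 5.** *Let $R\ge2$. Let $x_1,\dots,x_R\in\mathbb R^p$ have mutually independent coordinates, each either standard Gaussian or identically zero. Let $M_0$ be constant, and let $M_t=f_t(M_{t-1},x_t)$ take at most $2^B$ values. Put $S_t=x_1+\dots+x_t$. If $\mathbb E|\mathbb E[S_R\mid M_R]|^2\ge pR/4$, then $B\ge cp\log R$.*

*Proof.* If $U$ is a centered Gaussian vector with covariance at most $vI$, then for any random variable $M$,

$$\mathbb E|\mathbb E[U\mid M]|^2\le2v\,I(U;M).\tag{11}$$

This follows by testing the variational formula for relative entropy with linear functions. In particular, $B\log2\ge p/8$.

Set $x_t=0$ outside $1\le t\le R$, and leave the state unchanged at those times. Put $g_t=\mathbb E|\mathbb E[S_t\mid M_t]|^2$. For $a<b$, we have $\mathbb E[S_a\mid M_a,M_b]=\mathbb E[S_a\mid M_a]$, and this vector is orthogonal to $S_b-S_a$. Hence

$$g_b-g_a\le\mathbb E\big|\mathbb E[S_b-S_a\mid M_a,M_b]\big|^2.$$

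Let $w=32^j\le R$ with $j\ge1$. Take $a=b-w$, and split the increment at $a'=b-w/32$. Apply (11), conditionally on $M_a$, to the first part, and bound the second part by its variance:

$$g_b-g_{b-w}\le4w\,I_{b,j}+pw/16,\qquad I_{b,j}=I(x_{a+1},\dots,x_{a'};M_b\mid M_a).$$

Sum over $1\le b\le2R$. The left side telescopes to $wg_R\ge wpR/4$. Therefore $\sum_bI_{b,j}\ge pR/32$.

Given all inputs up to time $a$, the joint law of the later inputs and states depends only on $M_a$. We may therefore condition on those inputs instead of $M_a$ in $I_{b,j}$. For fixed $b$, the intervals $(a,a']$ for different $j$ are consecutive and disjoint. The chain rule then gives $\sum_jI_{b,j}\le B\log2$.

Summing over both $b$ and $j$ yields $B\log2\ge(p/64)\lfloor\log_{32}R\rfloor$. Together with $B\log2\ge p/8$, this proves the lemma. $\square$

### D.2 Proof of Theorem 2

**Accumulation bound.** Take $L=1$ and $s=\lceil C_2n/m\rceil$, with $C_2\ge1$. Then $\alpha$ is a function of $V$, so we may take $\tau=0$ without revealing anything more.

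Since $\epsilon H^{-3/2}\le C_2^{-3/2}$ and $pH\ge\ell/64$, a large constant $C_2$ makes the right side of (6) at most $\frac12\sqrt{pH}$. The condition $s\le\ell n/32$ holds for $n\ge n_0$ and $\epsilon\le\epsilon_0$.

Given $\mathcal E$, we have $\mathbb E_0|\zeta-\zeta'|^4\le48(pH)^2$. Lemma 4 and Cauchy–Schwarz give

$$\mathbb E_0\big[|\zeta-\zeta'|^2\,\big|\,\mathcal E\big]\le\Big(\tfrac14+\tfrac{\sqrt{48}}{10}\Big)pH\le pH.$$

The left side is twice the mean total conditional variance of $\zeta$ given $(M,V)$. Hence, for some fixed value of $V$,

$$\mathbb E_0\big|\mathbb E_0[\zeta\mid M]\big|^2\ge pH/2.$$

With $V$ fixed, the state after each round is a function of the previous state and that round's active packets. Each cell has at most one active packet per round. After scaling packets by $\sqrt n$, Lemma 5 applies with $R=2s$. It gives

$$B\ge cp\log(2s)\ge c\min\{n,m\}\big(1+\max\{0,\log(n/m)\}\big).$$

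This proves the theorem when $n\ge m$. It also proves it when $0\le\log(m/n)\le C_3$, for any fixed $C_3$.

**Precision bound.** Suppose $y_0=\log(m/n)>C_3$, with $C_3$ large. Take

$$s=1,\qquad L=\min\{D,\lfloor c_1y_0\rfloor\},\qquad\tau=e^{-y_0}/\sqrt n.$$

Now $\epsilon H^{-3/2}=e^{-3y_0/2}$. For a small constant $c_1$, the right side of (6) is at most $r=Ce^{-y_0}$.

Under $N(0,HI_p)$, every ball of radius $r$ has probability at most $(er^2/(pH))^{p/2}\le(Ce^{-y_0})^p$. Apply data processing to the event $|\zeta-\zeta'|\le r$. Conditionally on $\mathcal E$, this gives

$$I(\zeta;\zeta')\ge0.99\,p\,(y_0-C)-\log2.$$

The vector $\zeta$ is independent of $V$, and $\tilde\alpha$ takes at most $(1+1/\tau)^K$ values. Since $p\ge\ell n/64$,

$$I(\mathbf x;M\mid V)\ge\mathbb P_0(\mathcal E)\Big(0.99\,p\,(y_0-C)-\log2-K\log(1+\sqrt n\,e^{y_0})\Big)\ge cny_0$$

for $n\ge n_0$ and large $C_3$.

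The vectors $\omega$ are independent of $M$, $\mathcal N$ and the active packets jointly. So the left side equals $I(\mathbf x;M\mid\mathcal N,\text{ later active packets})$. Sum over the usable epochs and use the chain rule:

$$B\log2\ge\tfrac L2\,cny_0\ge c\,n\min\{D,y\}\,y.\qquad\square$$

## E THE DETERMINISTIC FILTER

We prove Proposition 1. It suffices to achieve (3) with $O(\mu\log n)$ bits for $1\le\mu\le n^2$. The budgets of Appendix B.4 are at most $C_1m\le n^2$ for small $\epsilon$, and they sum to $O(m)$.

**Stored statistics.** Put $H=2/\mu$. Divide the epoch into $O(\mu)$ cells $(k,k+w]$ with $w\le\lceil n/\mu\rceil$. Either $w=1$ or $w\Delta\le H$.

For each cell, store the increments of $Z$ and $v$, together with the sums $\sum_j(Z_j-Z_k)$ and $\sum_j(v_j-v_k)$ over $k\le j<k+w$. All four are additive over received packets. Clip each packet to $[-1,1]$ and round it to a multiple of $n^{-6}$. Each counter then needs $O(\log n)$ bits.

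Approximate $Y_{k+w,k}$ by

$$\tilde Y=I+\Delta\sum_{j=k}^{k+w-1}\Big[A+(Z_j-Z_k)\,\partial_xA+(v_j-v_k)\big(\partial_vA+\tfrac12\partial_x^2A\big)\Big]+\binom w2\Delta^2A^2,$$

with $A$ and its derivatives evaluated at $(Z_k,v_k)$. Before rounding, this is exact when $w=1$.

**Local error.** Below, $O(\cdot)$ holds in every $L^q(\mathbb P_0)$. An event is *negligible* if its probability is $O(\mu^{-q})$ for every $q$. Clipping occurs with probability at most $2ne^{-n/2}$, which is negligible, so we analyze the unclipped formula.

Iterate $Y_{l,k}=I+\Delta\sum_{k\le j<l}A_jY_{j,k}$ three times, and expand $A_j$ to second order. By Lemma 1(a), $Y_{k+w,k}-\tilde Y=\eta+O(H^{5/2})$, where

$$\eta=\tfrac\Delta2\,\partial_x^2A\sum_j\big[(Z_j-Z_k)^2-(v_j-v_k)\big]=O(H^2).$$

The term $\eta$ has mean zero given the packets up to $k$. Rounding changes $\tilde Y$ by $O(n^{-5})$, which is absorbed in $O(H^{5/2})$.

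**Global error.** Let $k_i$ be the cell boundaries, and define

$$R_i=Y_{k_{i+1},0}^{-1}\big(Y_{k_{i+1},k_i}-\tilde Y_i\big)Y_{k_i,0}=Y_{k_i,0}^{-1}\,\eta_i\,Y_{k_i,0}+O(H^{5/2}).$$

The ordered product of the $\tilde Y_i$ equals $Y_{n,0}\prod_i(I-R_i)$. The leading terms of the $R_i$ are martingale differences, so Burkholder's inequality gives $\sum_iR_i=O(H^{3/2})$. Also $\sum_i\|R_i\|=O(H)$.

Outside the negligible event $\sum_i\|R_i\|>1$,

$$\Big\|\prod_i(I-R_i)-I+\sum_iR_i\Big\|\le\Big(\sum_i\|R_i\|\Big)^2=O(H^2).$$

Multiplying by the computed $E_n$ gives an estimate $\hat T$ of $T=T_{n,0}$ with error $O(\mu^{-3/2})$ outside a negligible event.

Clip the entries of $\hat T$ to $[1/\mu,\mu]$. By Lemma 1(a), outside another negligible event this changes nothing and $|\hat T-T|\le T/2$ entrywise. There $|\log(\hat T/T)|\le2|\hat T-T|/T$. On the negligible events, the logarithmic error is at most $\log\mu+|\log T|$. Hölder's inequality and Lemma 1(b) now give (3). $\square$

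## F ONLINE CORRECTION MEMORY

We prove Theorem 3.

**Lower bound.** Hold back the first $nD$ packets and deliver them at time $D$ in random order. This schedule is legal, so Theorem 2 applies.

**Aging the registers.** Give the current epoch age $0$, and keep registers with budgets $\mu_a$ for the ages $a\le D$. When an epoch ages, discard the levels it no longer needs, or the whole register once $\mu_a<1$. Round each remaining counter to its new grid with a fresh dither.

Each grid spacing grows by a factor of at least $e^{\lambda/2}$ per unit of age. The accumulated noise of a level-$j$ counter is therefore at most $Cr_j$, with $r_j$ evaluated at the current age. The noises remain independent of each other and of the data, and the log determines the dithers to subtract.

The size bound changes by a constant factor. Since $t=2+\mu_a/n$ decreases with age, an overflow at any age up to $a$ implies $\sum_k|z_k|>(2+\mu_a/n)\sqrt n$. Thus (2) and (3) continue to hold.

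**The cut belief.** When an epoch leaves age $D$, all its packets have arrived. Apply its matrix $\hat T$ to a stored cut belief, and discard its register. Clip the resulting logits to $[-C_1/\epsilon,C_1/\epsilon]$ and round them to spacing $\epsilon/C_1$.

This changes a logit $u$ by at most $\epsilon(1+u^2)/C_1$, and $|u|\le2\max|\log\hat T|$. Each such step therefore adds $L^2(\mathbb P)$ error $O(\epsilon/C_1)$. The cut belief costs $O(\log(1/\epsilon))=O(\mathcal B)$ bits.

**Total error.** By Lemma 1(c), an error made in an epoch whose current age is $a\ge1$ is damped by $e^{-\lambda(a-1)}$. These errors sum to $O(\epsilon/C_1)$, uniformly in time.

The true matrix of the current partial epoch does not expand $d_H$. Replacing it by its estimate changes the output in total variation by at most $C\|\hat T_{l,0}-T_{l,0}\|$ divided by the least column sum of $T_{l,0}$. By (2) and Lemma 1, this has $L^2(\mathbb P)$ norm $O(\mu_0^{-3/2})$.

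For large $C_1$, the total error is at most $\epsilon$. The bit count is that of Appendix B.4, with $D+1$ in place of $D$. $\square$
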